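# How Much Heterogeneity Can a Film Release Game Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A film that stays in cinemas for several weeks competes with the films released just before and after it. Liu, Chen, Wang and Wang showed that their film release game has a pure Nash equilibrium when every film lasts for two time slots and all films are equally popular. They left unequal popularity open. In this paper we show that their theorem does not extend, and we locate its breaking point when a single film is weaker than the rest. Let $n-1$ films have popularity $1$ and one film have popularity $1-\varepsilon$. With two-slot runs, a pure equilibrium exists for all demands if $\varepsilon\le 1/(5n)$, while for $203/n\le\varepsilon<1$ some game on six slots has none. With runs of three or more slots, existence can fail for every $n\ge7$ and every $\varepsilon\in(0,1)$. We also prove that deciding existence for two-slot runs is strongly NP-complete, even if all popularity degrees lie in $[1-\varepsilon,1]$ for a fixed $\varepsilon$. The problem is polynomial when the number of distinct degrees is bounded.

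## 1 Introduction

A studio choosing a release date wants a large audience and few rivals. Liu, Chen, Wang and Wang [11] model this choice as an *attraction competition game*. Every time slot has a fixed audience, which the films on show divide in proportion to their popularity degrees. If a film lasts for one slot, this is a load balancing game, and it has a pure Nash equilibrium for all popularity degrees [7, 11].

Real films last longer, and the empirical part of [11] has to account for older films that are still showing. The theory there covers two-slot runs only for equally popular films [11, Theorem 7]. Its authors identify the interaction between neighboring slots as the obstacle to treating different popularity degrees.

There is some reason to expect a positive answer. All studios have the same actions, every action is a pair of adjacent slots on a line, and all slots use the same sharing rule. We show that this structure is not enough. It does guarantee an equilibrium when one film is very slightly weaker than the others, and we determine how slightly, up to a constant factor.

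### 1.1 Our contribution

Call a game an *$(n,\varepsilon)$-game* if $n-1$ films have popularity $1$ and one film has popularity $1-\varepsilon$, where $0<\varepsilon<1$.

- For two-slot runs and every $\varepsilon\ge203/n$, we construct an $(n,\varepsilon)$-game with five release dates and no pure equilibrium (Theorem 1). This settles the case left open in [11].
- The order $1/n$ is optimal. For two-slot runs and $\varepsilon\le1/(5n)$, every $(n,\varepsilon)$-game has a pure equilibrium, whatever the demands and the number of dates (Theorem 2).
- For two-slot runs, deciding existence is strongly NP-complete even when all degrees lie in a fixed, arbitrarily short interval $[1-\varepsilon,1]$ (Theorem 3). It is polynomial for a bounded number of distinct degrees (Theorem 4).
- For every run length of at least three, every $n\ge7$ and every $\varepsilon$, some $(n,\varepsilon)$-game has no pure equilibrium (Theorem 5). With two-slot runs and at most three dates, an equilibrium exists for arbitrary degrees (Theorem 6).

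Thus the handicap that one of $n\ge7$ films can have without endangering existence is unrestricted for one-slot runs, $\Theta(1/n)$ for two-slot runs, and zero for longer runs.

These are worst-case results about exact equilibria. The gains from deviating in our examples are small, so they do not conflict with the approximate stability observed in the data of [11].

### 1.2 Related work

With equal popularity degrees, the game is a congestion game and has Rosenthal's potential [12]. The same holds for the Hotelling–Downs model with limited attraction [6, 13], in which agents occupy intervals and maximize their number of equally shared clients.

With unequal degrees it is a weighted congestion game. Ackermann, Röglin and Vöcking [1] studied which strategy spaces guarantee a pure equilibrium in such games, and Harks and Klimm [10] characterized the continuous cost functions that do. Counterexamples in networks are classical [8], and Dunkel and Schulz [4] proved that deciding existence is strongly NP-hard. These negative results are free to design the players' strategies or the network. We can choose only the demands and the degrees.

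The closest work is that of Deng, Gan, Li, Li and Qi [3] on customer attraction games. They use the same proportional sharing rule, with arbitrary sets of customers as strategies. They prove non-existence and NP-hardness, even with a common strategy space and only one agent of different weight. We obtain non-existence when the strategies are just the adjacent pairs on a line and the weight ratio is arbitrarily close to one, together with a matching existence theorem. Like [3], we use a game without equilibrium as a gadget in the hardness proof. Our existence proof starts from the idea of Fabrikant, Papadimitriou and Talwar [5] of optimizing Rosenthal's potential by a minimum-cost flow.

## 2 Attraction Competition Model

There are $n$ films with popularity degrees $\theta_i>0$, each owned by a different studio. There are $m$ release *dates* and a common run length $r$. A film released at date $s$ is shown in the *slots* $s,\dots,s+r-1$. Slot $j\in\{1,\dots,m+r-1\}$ has demand $d_j\ge0$, and its *load* $X_j$ is the total popularity of the films shown in it. A film $i$ released at date $s$ has utility

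$$\theta_i\sum_{j=s}^{s+r-1}\frac{d_j}{X_j}.$$

We call the sum the film's *rate*. Since $\theta_i$ is fixed, each studio maximizes its rate. An *equilibrium* is a choice of dates in which no film can strictly increase its rate by moving alone. Except in Section 5.1 we take $r=2$, which is the model of [11, Section 5.2].

Suppose the slots of positive demand covered by one date form a proper subset of those covered by another. Then the first date is strictly dominated and can be ignored. If the two sets are equal, the dates are interchangeable. In particular, appending slots of demand zero does not affect existence, so it does not matter whether runs may overhang the end of the calendar.

The following example shows the mechanism behind all our constructions.

**Example 1.** There are five dates, with demands $(103,466,343,39,0,716)$. There are two large films of degree $10$, two medium films of degree $2$, and a small film $x$ of degree $1$. Suppose this game has an equilibrium. Date 4 is dominated.

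Exactly one large film is at date 5. If both were, one would move to date 2, since $716/20<809/15$. If neither were, one would have rate at most $951/20<716/15$ and would move to date 5. The other large film is at date 2, because $103/10<343/15$ and $39/10<466/15$.

No medium film is at date 3, since $39/2<466/15$. They are not both at date 1, since $103/4<343/13$, and not both at date 5, since $716/14<809/15$. If neither were at date 1, one would move there from date 2, since $343/12<103/3$. So one medium film is at date 1 and the other, $q$, is at date 2 or 5.

Film $x$ prefers date 3 to date 2, since $39>466/13$, and to date 5, since $39+343/13>716/11$. Four profiles remain, and each has a profitable move.

| Date of $x$ | Date of $q$ | Move | Old rate | New rate |
|---|---|---|---|---|
| 1 | 2 | $q$ to 5 | $\frac{466}{15}+\frac{343}{12}=59.650$ | $\frac{716}{12}\approx59.667$ |
| 1 | 5 | $x$ to 3 | $\frac{103}{3}+\frac{466}{13}\approx70.179$ | $\frac{343}{11}+39\approx70.182$ |
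| 3 | 5 | $q$ to 2 | $\frac{716}{12}\approx59.667$ | $\frac{466}{14}+\frac{343}{13}\approx59.670$ |
| 3 | 2 | $x$ to 1 | $\frac{343}{13}+39\approx65.385$ | $\frac{103}{3}+\frac{466}{15}=65.400$ |

Hence there is no equilibrium. When $q$ is at date 2, it overlaps $x$ in slot 2 or in slot 3, and the two films disagree about which overlap is worse.

## 3 Nash Equilibrium

From now on $\rho=1-\varepsilon$, the film of degree $\rho$ is called $x$, and a film of degree $1$ is called a *unit film*.

### 3.1 Games without an equilibrium

**Theorem 1.** *Let $r=2$, $0<\varepsilon<1$ and $n\ge203/\varepsilon$. There is an $(n,\varepsilon)$-game with five dates and no equilibrium.*

We first reproduce the cycle of Example 1 for every $\varepsilon$. For an integer $N\ge2$ put

$$\tau=\frac{\varepsilon}{2(N+1)},\quad \alpha=N+1+\rho,\quad \beta=N-\varepsilon+\tau,\quad \kappa=\frac1{N+\rho}-\frac\tau N,\quad \mu=\frac{\tau\rho\varepsilon}{N(N+1)}.$$

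Note that $0<\kappa<1/N$. Define

$$p_L(h)=\frac{\alpha}{h+1+\rho}+\frac\beta h,\qquad p_R(h)=\frac\alpha{h+1}+\frac\beta{h+\rho},\qquad \Delta(h)=\frac\alpha{h+1+\rho}-\frac\beta{h+\rho}-\kappa .$$

In the construction, $h$ unit films use date 2. Their rate is $p_L(h)$ if $x$ is on their left and $p_R(h)$ if $x$ is on their right. The advantage of the left position for $x$ is $\Delta(h)$.

**Lemma 1.**

(a) $p_R(N)-p_L(N)>\mu$, $\ \Delta(N)>\mu$, and $\Delta(N-1)<-\mu$.

(b) $2-1/N<p_L(N)<p_R(N)<2$.

(c) The functions $p_L,p_R$ are decreasing, and $p_R(h+1)<p_L(h)$ for $h\ge1$.

*Proof.* We have $N(N+\rho)/(N+1)=\beta+\tau$ and $N+\rho-\beta=1-\tau$. Therefore

$$p_R(N)-p_L(N)=\frac{\rho}{N+1}-\frac{\rho\beta}{N(N+\rho)}=\frac{\tau\rho}{N(N+\rho)},$$

$$\Delta(N)=\frac\tau N-\frac\tau{N+\rho},\qquad \Delta(N-1)=\frac\tau N-\frac\tau{N-\varepsilon}.$$

This gives (a). Part (b) follows from $p_L(N)=2-\frac{\varepsilon-\tau}{N}$, from $p_R(N)=2+\frac\rho{N+1}-\frac{1-\tau}{N+\rho}$, and from $1-\tau>\rho$. Part (c) follows by comparing denominators. ∎

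Next we force every equilibrium towards this cycle. Let $N\ge100/\varepsilon$, and give the first five slots the demands

$$d_1=(1+\rho)\left(1+\tfrac\varepsilon4\right),\quad d_2=\alpha,\quad d_3=\beta,\quad d_4=\rho\left(1+\tfrac\varepsilon4+\kappa\right),\quad d_5=0. \tag{1}$$

For later use, we allow the films other than $x$ to have any degrees in $[1-\varepsilon/100,\,1]$, and we call them *regular*. Since $d_1<2-\varepsilon/2$ and $d_4\le1-0.74\varepsilon$, we have three estimates.

- **(E1)** A regular film gets rate at least $1+\varepsilon/4$ from slot 1 if it is the only regular film there, and at most $1-0.24\varepsilon$ otherwise.
- **(E2)** A regular film gets rate at most $1-0.73\varepsilon$ from slot 4.
- **(E3)** Suppose $X_2,X_3\in[N-5,N+4]$. A film that is in slot 2 or 3, or moves into it, gets from that slot a rate in $\left[\frac{N-1}{N+5},\frac{N+2}{N-5}\right]\subseteq[1-0.08\varepsilon,\,1+0.08\varepsilon]$.

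Let $Y$ be the total popularity released at dates 1 to 4.

**Lemma 2.** *The following hold whatever the demands after slot 5 are.*

(a) *If $Y>N+4$, some film at dates 1 to 4 has rate below $2-2/N$. If $Y<N-2$, a film moving to date 2 gets rate above $2+2/N$.*

(b) *In an equilibrium with $N-2\le Y\le N+4$, exactly one regular film is at date 1 and none is at date 3 or 4. Film $x$ has rate at least $2+\varepsilon/6$ and is not at date 2 or 4.*

*Proof.* (a) The demands in (1) sum to less than $2N+5$, and $(2N+5)/(N+4)<2-2/N$. Also $(\alpha+\beta)/(N-1)>2N/(N-1)>2+2/N$.

(b) Date 4 is dominated. If date 1 is used, its films do not prefer date 2, so $d_1/X_1\ge\beta/Y$. Hence $X_1<3$. In the same way $X_4<3$. Since $X_2=Y-X_4$ and $X_3=Y-X_1$, estimate (E3) applies.

By (E2) and (E3), a regular film at date 3 would move to date 2. By (E1) and (E3), so would one of two regular films at date 1. If date 1 had no regular film, a regular film would move there from date 2.

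Film $x$ can therefore have slot 4 to itself. At date 3 it gets at least $2+0.17\varepsilon>2+\varepsilon/6$, while at date 2 it gets at most $2+0.16\varepsilon$. ∎

*Proof of Theorem 1.* Put $N=\lceil100/\varepsilon\rceil$, $M=n-N-1\ge N$ and $v=(p_L(N)+p_R(N))/2$. Use the demands (1) and $d_6=vM$. Suppose there is an equilibrium. We have $X_6=N+M+\rho-Y$.

If $Y>N+4$, a film moving to date 5 gets more than $v>2-1/N$. If $Y<N-2$, the films at date 5 get less than $v<2$. By Lemma 2(a), neither case is an equilibrium. So Lemma 2(b) applies. The rate at date 5 is at most $2M/(M-4)\le2+0.09\varepsilon$, so $x$ is at date 1 or 3.

Let $h$ unit films be at date 2, so that $N+M-1-h$ are at date 5. If $h\ge N$, a unit film moving to date 5 gets at least $v$. If $h\le N-1$, the films at date 5 get at most $v$. Lemma 1 now gives a profitable move in every case.

| Date of $x$ | $h$ | Move | Reason |
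|---|---|---|---|
| 1 | $\ge N$ | unit film, 2 to 5 | $p_L(h)\le p_L(N)<v$ |
| 1 | $N-1$ | $x$ to 3 | $\Delta(N-1)<0$ |
| 1 | $\le N-2$ | unit film, 5 to 2 | $p_L(h+1)>p_R(N)>v$ |
| 3 | $\le N-1$ | unit film, 5 to 2 | $p_R(h+1)\ge p_R(N)>v$ |
| 3 | $N$ | $x$ to 1 | $\Delta(N)>0$ |
| 3 | $\ge N+1$ | unit film, 2 to 5 | $p_R(h)<p_L(N)<v$ |

This is a contradiction. ∎

### 3.2 Nearly homogeneous players

The construction uses on the order of $1/\varepsilon$ films. We now show that this many are necessary, even on a long calendar with demands of very different sizes.

**Theorem 2.** *Let $r=2$ and $0<\varepsilon\le1/(5n)$. Every $(n,\varepsilon)$-game has an equilibrium.*

We add to Rosenthal's potential a bonus for the two slots of $x$. The resulting function tracks the moves of unit films exactly, but it tracks the moves of $x$ exactly at only one occupancy level per slot. We choose these levels from the dual prices of a flow problem, so that at some maximizer all the errors have a harmless sign.

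We may assume $n\ge2$. We may also assume that all demands are positive, since there are finitely many profiles and the equilibrium inequalities are preserved under limits.

**Prices.** A *count vector* $u\in\mathbb Z_{\ge0}^m$ lists the number of films at each date. For any $w\in\mathbb Z^m$ write $\bar w_j=w_{j-1}+w_j$, with $w_0=w_{m+1}=0$. Thus $\bar u_j$ is the number of films in slot $j$.

Join a source to every odd slot, every odd slot to its even neighbors, and every even slot to a sink. Count vectors are the integer flows in this network. Give the $k$-th unit of flow through slot $j$ a profit $c_j(k)$ that decreases in $k$. The optimality conditions for minimum-cost flows and the successive shortest path algorithm [2, Chapter 9] give the following.

**Fact.** *A count vector $y$ has maximum profit among count vectors with the same sum if and only if there are numbers $\pi_j$ and $\lambda$ such that*

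$$\pi_t+\pi_{t+1}\le\lambda\ \text{ for every date } t,\ \text{ with equality if } y_t>0, \tag{2}$$

$$\pi_j\ge c_j(\bar y_j+1)\ \text{ for every slot } j,\qquad \pi_j\le c_j(\bar y_j)\ \text{ if }\bar y_j\ge1. \tag{3}$$

*For such a $y$, the pair $(\pi,\lambda)$ can be chosen so that (2) and (3) also hold for a count vector $z$ with one more film and $\bar z\ge\bar y$.*

Take $c_j(k)=d_j/k$. The profit is then Rosenthal's potential $\Phi(u)=\sum_jd_jH(\bar u_j)$, where $H(k)=1+\dots+1/k$ and $H(0)=0$. Fix a maximizer $y$ with $n-1$ films, and fix $z$ and $\lambda$ as in the last sentence of the Fact. Call $\pi$ *admissible* if it satisfies (2) and (3) for $y$ with this $\lambda$. For admissible $\pi$, put

$$D_j(k)=\pi_j(k-\bar y_j)-d_j\bigl(H(k)-H(\bar y_j)\bigr).$$

By (3), $\pi_j>0$ and $D_j(k)\ge0$. By (2), every count vector $u$ with $n$ films satisfies

$$\Phi(u)=\Phi(y)+\lambda-\sum_jD_j(\bar u_j)-\sum_tu_t(\lambda-\pi_t-\pi_{t+1}). \tag{4}$$

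The prices shared by $y$ and $z$ show that $\bar z_j\le\bar y_j+1$ and $\Phi(z)=\Phi(y)+\lambda$. Let $J=\{j:\bar z_j>\bar y_j\}$. Applying (4) to $z$, we obtain for every admissible $\pi$

$$\pi_j=\frac{d_j}{\bar y_j+1}\quad(j\in J),\qquad \lambda=\sum_{j\in J}\frac{d_j}{\bar y_j+1}. \tag{5}$$

**The modified potential.** Call slot $j$ *pinned* if $\bar y_j\ge1$ and every admissible $\pi$ has $\pi_j>d_j/(\bar y_j+\frac12)$. By (5), no slot of $J$ is pinned. Set $k_j=\bar y_j$ for pinned slots and $k_j=\bar y_j+1$ for the others. Define the increasing function $b_j$ on the nonnegative integers by

$$b_j(k_j-1)=0,\qquad b_j(k)-b_j(k-1)=\frac{d_j}{k-\varepsilon}-\frac{d_j}{k}.$$

A profile is described by a pair $(u,s)$, where $u$ counts all $n$ films, $s$ is the date of $x$, and $u_s\ge1$. Let

$$\Psi(u,s)=\Phi(u)+b_s(\bar u_s)+b_{s+1}(\bar u_{s+1}).$$

**Lemma 3.** *A maximizer $(u,s)$ of $\Psi$ is an equilibrium if*

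(i) *$\bar u_j\ge k_j-1$ for every slot $j$, and*

(ii) *$\bar u_j\le k_j$ for $j\in\{s,s+1\}$.*

*Proof.* A move of a unit film changes $\Psi$ by exactly the change in its rate. When $x$ enters slot $j$, the function $\Psi$ gains $d_j/(\bar u_j+1-\varepsilon)+b_j(\bar u_j)$. By (i), this is at least the rate that $x$ gains. When $x$ leaves slot $j$, the function loses $d_j/(\bar u_j-\varepsilon)+b_j(\bar u_j-1)$. By (ii), this is at most the rate that $x$ loses. So every profitable move would increase $\Psi$. ∎

Write $G_j=b_j-D_j$. The next lemma is where the bound on $\varepsilon$ enters.

**Lemma 4.**

(a) *For every admissible $\pi$ and every $k$, we have $G_j(k)\le\pi_j/(3n)$.*

(b) *For every admissible $\pi$ and every $k>k_j$, we have $G_j(k)<0$.*

(c) *If $0\le k<k_j-1$, some admissible $\pi$ has $D_j(k)>\pi_j/(3n)$.*

*Proof.* Write $\ell=\bar y_j\le n-1$. The difference $G_j(k)-G_j(k-1)=d_j/(k-\varepsilon)-\pi_j$ is positive for $k\le\ell$ and negative for $k\ge\ell+2$. Also $\varepsilon\le0.1$ and $\varepsilon/(1-\varepsilon)\le2/(9n)$.

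If $j$ is not pinned, we use $G_j(\ell)=0$ and $d_j\le(\ell+1)\pi_j$ to get

$$G_j(\ell+1)\le\frac{2\pi_j}{9n},\qquad G_j(\ell+2)\le\frac{2\pi_j}{9n}-\frac{0.9\,\pi_j}{n+1}<0.$$

If $j$ is pinned, we use $d_j<(\ell+\frac12)\pi_j$ to get

$$G_j(\ell)=\frac{d_j\varepsilon}{\ell(\ell-\varepsilon)}\le\frac{\pi_j}{3n},\qquad G_j(\ell+1)\le\frac{\pi_j}{3n}-\frac{0.4\,\pi_j}{n}<0.$$

This proves (a) and (b).

For (c), note that $D_j(k)=\sum_{i=k+1}^{\ell}(d_j/i-\pi_j)$ has nonnegative terms. If $j$ is not pinned, choose $\pi$ with $\pi_j\le d_j/(\ell+\frac12)$. The term $i=\ell$ is then at least $\pi_j/(2\ell)$. If $j$ is pinned, then $k\le\ell-2$, and the term $i=\ell-1$ is at least $\pi_j/(\ell-1)$. ∎

**Lemma 5.** *Let $(u,s)$ maximize $\Psi$, let $\{f,g\}=\{s,s+1\}$, and suppose $\bar u_g\le\bar z_g$. Then every admissible $\pi$ satisfies*

$$G_f(\bar u_f)\ge\sum_{j\ne f}D_j(\bar u_j)\ge0.$$

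*Proof.* Since $\bar z_g\ge1$, some date used by $z$ covers $g$. Consider the profile with count vector $z$ and with $x$ at that date. The bonus at the other slot of $x$ is nonnegative, because $\bar z_j\ge\bar y_j\ge k_j-1$ for all $j$. Hence $\Psi(u,s)\ge\Phi(z)+b_g(\bar u_g)$. On the other hand, (4) gives

$$\Psi(u,s)\le\Phi(z)+b_g(\bar u_g)+G_f(\bar u_f)-\sum_{j\ne f}D_j(\bar u_j).$$

The two inequalities prove the lemma. ∎

*Proof of Theorem 2.* We find a maximizer that satisfies (i) and (ii).

**Case 1: some maximizer $(u,s)$ has $\bar u_j>\bar y_j$ at both slots of $x$.** Let $e_s$ be the count vector of one film at date $s$. Each $G_j$ decreases from $\bar y_j+1$ on, so (4) gives $\Psi(y+e_s,s)\ge\Psi(u,s)$. We may therefore take $u=y+e_s$. Then (i) holds, and (ii) holds unless a slot of $x$ is pinned.

Suppose the slot $f$ of $x$ is pinned, and let $g$ be its other slot. Then $f\notin J$. Also $g\notin J$, since otherwise Lemma 5 would contradict Lemma 4(b).

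With $x$ fixed at $s$, the vector $y$ is a placement of the unit films that maximizes $\Psi$. This is a flow problem with profits $d_j/(k+\rho)$ at $f,g$ and $d_j/k$ elsewhere. Let $(\pi',\lambda')$ be prices for $y$ in that problem. By (2), (3), (5) and $f,g\notin J$,

$$\lambda'\ge\sum_j\pi'_j(\bar z_j-\bar y_j)\ge\sum_{j\in J}\frac{d_j}{\bar y_j+1}=\lambda .$$

Take an admissible $\pi$ and define

$$\pi''_j=\begin{cases}\min(\pi_j,\pi'_j)&\text{if } j\equiv f\pmod 2,\\ \max(\pi_j,\ \pi'_j-\lambda'+\lambda)&\text{otherwise.}\end{cases}$$

Each date covers one slot of each parity, so $(\pi'',\lambda)$ satisfies (2). Since $\lambda'\ge\lambda$, the vector $\pi''$ satisfies all upper bounds in (3) for the original profits. It also satisfies all lower bounds, except possibly at $f$. Finally,

$$\pi''_f\le\frac{d_f}{\bar y_f+\rho}<\frac{d_f}{\bar y_f+\frac12}<\pi_f .$$

So some convex combination of $\pi$ and $\pi''$ has $f$-th coordinate $d_f/(\bar y_f+\frac12)$, and this combination is admissible. This contradicts the assumption that $f$ is pinned.

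**Case 2: no such maximizer exists.** Choose a maximizer $(u,s)$ with $\|u-y\|_1$ smallest. Name the slots of $x$ as $f,g$ so that $\bar u_g\le\bar y_g$. Lemmas 5 and 4(b) give $\bar u_f\le k_f$, so (ii) holds.

Suppose (i) fails at slot $l$. Then $\bar u_l<\bar y_l$. Take $\pi$ from Lemma 4(c) for this slot. Since $G_l(\bar u_l)\le b_l(\bar u_l)<0$, Lemma 5 shows that $l\ne f$. Together with Lemma 4(a), it then gives

$$\frac{\pi_l}{3n}<D_l(\bar u_l)\le G_f(\bar u_f)\le\frac{\pi_f}{3n}.$$

If $\bar u_f\le\bar y_f$, the same argument applies with $f$ and $g$ exchanged. Thus

$$\pi_l<\pi_f,\qquad\text{and also}\quad \pi_l<\pi_g\ \text{ if }\ \bar u_f\le\bar y_f. \tag{6}$$

*Decomposing $w=u-y$.* Place $|w_t|$ tokens with the sign of $w_t$ at each date $t$. At each slot, link as many disjoint pairs of opposite tokens as possible between the two dates covering it. The resulting chains are *segments*: vectors with alternating entries $\pm1$ on consecutive dates. They sum to $w$.

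Each segment has two end slots, and we give each end the sign of the token next to it. Exactly $|\bar w_j|$ segments end at slot $j$, all with the sign of $\bar w_j$. The entries of a segment sum to $1$ if both ends are positive and to $-1$ if both are negative. Otherwise they sum to $0$, and the two ends have the same parity.

Let $P$ be a segment with a negative end at $l$. Its negative dates are used by $y$, so (2) holds with equality on them. Moving along $P$ from $l$, each negative date followed by a positive date leads to a slot of the same parity whose price is no larger. Hence

$$\pi_j\le\pi_l\quad\text{for every slot } j\equiv l \ (\mathrm{mod}\ 2)\text{ covered by a date of } P. \tag{7}$$

*Protecting $x$.* We mark at most one segment.

- If $\bar u_f>\bar y_f$, then $\bar w_f=1$ by (ii). Mark the unique segment ending at $f$. If $w_s>0$, the token left unlinked at $f$ belongs to date $s$, so this segment contains date $s$. It is not $P$, since otherwise $f$ and $l$ would have the same parity and (7) would contradict (6).
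- If $\bar u_f\le\bar y_f$ and $w_s>0$, mark any segment containing date $s$. One of $f,g$ has the parity of $l$, so by (6) and (7) this segment is not $P$.

*Moving closer to $y$.* If $P$ has sum $0$, put $C=P$. Otherwise $P$ has sum $-1$. As $w$ has sum $1$, at least two segments then have sum $1$. Choose an unmarked one, $F$, and put $C=P+F$.

In both cases $y+C$ and $u-C$ are count vectors with $n-1$ and $n$ films. At every slot, their counts lie between those of $y$ and $u$. Concavity of $H$ gives

$$\Phi(u-C)+\Phi(y+C)\ge\Phi(u)+\Phi(y),$$

so $\Phi(u-C)\ge\Phi(u)$ by the optimality of $y$.

We have $(u-C)_s\ge1$: if $w_s>0$, the marked segment remains, and otherwise $C_s\le0$. No segment of $C$ has a positive end at $f$ or $g$, so neither bonus decreases. Thus $(u-C,s)$ is a maximizer closer to $y$, a contradiction.

Hence (i) holds, and Lemma 3 completes the proof. ∎

Theorem 2 concerns a single weaker film. We do not know whether a bound of order $1/n$ also suffices for a single stronger film, or for several exceptional films.

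## 4 Computational Complexity

Since an equilibrium may fail to exist, we ask whether its existence can be recognized efficiently.

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1)$. For $r=2$, deciding whether an equilibrium exists is strongly NP-complete, even if all popularity degrees lie in $[1-\varepsilon,1]$.*

*Proof.* A profile can be checked in polynomial time. For hardness we reduce from 3-Partition, which is strongly NP-complete [9]. We are given integers $s_1,\dots,s_{3t}\in(B/4,B/2)$ with sum $tB$, and ask whether they can be split into $t$ groups of sum $B$. Such groups are necessarily triples.

**Construction.** Let $N=\max(\lceil100/\varepsilon\rceil,100B)$, and take $\mu$ from Section 3.1. Put

$$\eta=\frac1{\lceil10tB/\mu\rceil},\quad \sigma=tB\eta\le\frac\mu{10},\quad T=20-\eta B,\quad M=\frac{100(N+20t+1)}{\eta},\quad v=p_R(N).$$

The films are $x$, one film of degree $1-\eta s_i$ for each $i$, and $N+M+17t$ unit films. Since $\eta\le\sigma<\rho\varepsilon/N^2$, all films but $x$ are regular. The total popularity is $W=M+N+\rho+tT$.

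The first five demands are given by (1), and $d_6=vM$. The slots $8,10,\dots,6+2t$ are *bins*, each with demand $v(T+\eta/2)$. The odd slots after slot 5 have demand zero. So every date from 5 on covers exactly one slot of positive demand. The number of films, all numerators and a common denominator are polynomially bounded in $t$ and $B$.

The choice $v=p_R(N)$ turns one move of the cycle into a tie. The tie survives only if the bins are perfectly packed.

**A partition gives an equilibrium.** Put one unit film at date 1, $N-1$ unit films at date 2, film $x$ at date 3, and $M$ unit films in slot 6. Fill each bin with a triple and 17 unit films, so that its load is $T$. Estimate (E3) applies. Every film has rate at least $v$, and films in bins have rate at least $v(1+\eta/40)$.

Entering slot 6 or a bin from elsewhere gives less than $v$. A regular film moving to date 1, 3 or 4 gets at most $2-0.16\varepsilon<v$, by (E1)–(E3).

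Now consider moves of regular films to date 2. The film at date 1 loses, by (E1) and (E3). A film from slot 6 gets exactly $v$. A film from a bin gets at most $v/(1-\eta B/N)\le v(1+\eta/50)$. So none of them gains.

Finally, $x$ prefers date 3 to date 1 since $\Delta(N-1)<0$, and to date 2 by (E3). Date 4 is dominated.

**An equilibrium gives a partition.** Every film can secure $vM/W\ge v^-:=v(1-\eta/100)$ in slot 6. A bin of load at least $T+\eta$ pays at most $v(1-\eta/40)$, so all bin loads are below $T+\eta$. Since $v^->2-2/N$, Lemma 2(a) gives $Y\le N+4$.

It follows that $X_6\ge M-5$, so slot 6 pays at most $v^+:=v(1+\eta/100)<2+2/N$. Lemma 2(a) now gives $Y\ge N-2$, and Lemma 2(b) applies. In particular, $x$ has rate at least $2+\varepsilon/6$ and is not in slot 6.

Suppose $x$ is in a bin. If at least 19 regular films share that bin, its rate is at most $40/(20-\varepsilon-\sigma)<2+\varepsilon/6$. If at most 18 do, a film from slot 6 can enter and get at least $v(20-\sigma)/(20-\varepsilon)>v^+$. Both cases are impossible, so $x$ is at date 1 or 3.

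Every bin load is therefore a multiple of $\eta$, as is $T$. So every bin load is at most $T$. Let $Z\le tT$ be the total load of the bins.

Let $h$ films be at date 2. Call a rate at dates 1 to 3 *nominal* if it is computed with all regular degrees replaced by $1$. The nominal rates we compare are below $3$, and the regular degrees fall short of $1$ by $\sigma$ in total. So each true rate exceeds its nominal value by an amount between $0$ and $4\sigma$. Lemma 1 excludes the following cases.

- If $h\ge N+1$, or if $h=N$ and $x$ is at date 1, then date 2 pays at most $p_L(N)+4\sigma<v-6\sigma<v^-$.
- If $h=N$ and $x$ is at date 3, or if $h=N-1$ and $x$ is at date 1, then $x$ gains at least $\mu-4\sigma>0$ by changing sides.

In the remaining cases $h\le N-1$, and a film moving from slot 6 to date 2 gets at least $p_R(N)=v$. Equilibrium therefore requires $X_6\le M$. But $Y\le N+\rho$, so

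$$X_6=W-Y-Z\ge M+(tT-Z).$$

Thus every bin has load exactly $T$. A bin with $c$ films whose numbers $s_i$ sum to $S$ has load $c-\eta S$. Since $|\eta(S-B)|<1$, this equals $20-\eta B$ only if $c=20$ and $S=B$. The bins give the required partition. ∎

In the general model of [3], two distinct weights already make the problem hard. For two-slot runs, the number of distinct degrees in our reduction has to grow unless P = NP.

**Theorem 4.** *For $r=2$ and every fixed $K$, existence of an equilibrium can be decided in polynomial time for games with at most $K$ distinct popularity degrees.*

*Proof.* Describe a profile by the number of films of each degree at each date. Put

$$E_\theta(t)=\frac{d_t}{X_t+\theta}+\frac{d_{t+1}}{X_{t+1}+\theta}.$$

A film of degree $\theta$ at date $s$ gets exactly $E_\theta(t)$ by choosing $t$ if $|t-s|\ge2$, and at least $E_\theta(t)$ otherwise. So a profile is an equilibrium exactly when two conditions hold:

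- no film gains by moving to an adjacent date;
- for each degree $\theta$, some number $\lambda_\theta$ is at least every $E_\theta(t)$ and at most the rate of every film of degree $\theta$.

We may take $\lambda_\theta$ to be the least such rate, which leaves at most $m(n+1)^{3K}$ candidates. Try all combinations of candidates. For each, every condition involves at most five consecutive dates. A dynamic program that stores the counts at the last four dates and the totals used so far decides whether all conditions can be met. ∎

## 5 Two Variant Models

### 5.1 Each movie lasts for three or more slots

In Theorem 1, the crowd at date 2 keeps the rates in slots 2 and 3 almost constant. With longer runs, the middle date can draw most of its audience from a slot that it does not share. The shared slots can then have tiny demands, and no crowd is needed.

**Theorem 5.** *For every $r\ge3$, $n\ge7$ and $0<\varepsilon<1$, there is an $(n,\varepsilon)$-game with run length $r$ and no equilibrium.*

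*Proof.* Use Lemma 1 with $N=3$. Put $M=n-4\ge3$ and $v=(p_L(3)+p_R(3))/2$. There are $4r-2$ slots. For a parameter $\omega>0$, the nonzero demands are as follows.

| Slot | $1$ | $r$ | $r+1$ | $2r-1$ | $3r-2$ | $4r-2$ |
|---|---|---|---|---|---|---|
| Demand | $(1+\rho)(1+\frac\varepsilon2)$ | $\omega\alpha$ | $3$ | $\omega\beta$ | $\rho(1+\frac\varepsilon2+\omega\kappa)$ | $M(1+\omega v)$ |

The undominated dates are $1$, $r$, $2r-1$ and $3r-1$. Call them *left*, *middle*, *right* and *late*. Suppose equilibria exist for arbitrarily small $\omega$. Then a single profile on these dates is an equilibrium along a sequence $\omega\to0$, and hence also at $\omega=0$.

At $\omega=0$ the four dates do not interact, and each unit film can secure rate at least $1$. Indeed, if no other unit film is left, the left date gives at least $1+\varepsilon/2$. Otherwise at most $M+2$ other films are middle or late, so at most $2$ are middle or at most $M-1$ are late.

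Hence no unit film is right, at most one is left, at most $3$ are middle, and at most $M$ are late. There are $M+3$ unit films, so one of the last two bounds is attained. The films at that date have rate $1$. They would move left if no unit film were there, so exactly one is. The numbers of middle and late unit films are therefore $(3,M-1)$ or $(2,M)$.

At the middle or late date, $x$ gets at most $3/(3-\varepsilon)<1+\varepsilon/2$. So $x$ is left or right.

For $\omega>0$, each of the four remaining profiles has a profitable move by Lemma 1(a).

- If $x$ is left and three films are middle, one of them moves late, since $1+\omega p_L(3)<1+\omega v$.
- If $x$ is left and two films are middle, $x$ moves right and gains $-\omega\Delta(2)>0$.
- If $x$ is right and two films are middle, a late film joins them, since $1+\omega v<1+\omega p_R(3)$.
- If $x$ is right and three films are middle, $x$ moves left and gains $\omega\Delta(3)>0$.

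So there is no equilibrium when $\omega$ is small enough. ∎

### 5.2 There are at most three release dates

Our two-slot counterexamples use five dates. On a shorter calendar, the largest-first greedy rule of [7, 11] still works if it starts from a suitable profile.

**Theorem 6.** *For $r=2$ and $m\le3$, an equilibrium exists for all popularity degrees and demands.*

*Proof.* By appending slots of demand zero, we may assume $m=3$. Start with all films at date 2. In decreasing order of popularity, let each film move once to a best date. We show that every film already processed remains at a best date.

By symmetry, it suffices to consider a move of film $i$ to date 1. This raises $X_1$, lowers $X_3$, and leaves $X_2$ and $X_4$ unchanged.

A processed film at date 1 has the same rate as $i$ and is at least as popular. Any move gives it at most the rate that the same move would give $i$, so it does not gain.

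For a processed film at date 2 or 3, the comparison between these two dates is unchanged. Its own rate has not fallen, and the rate it could get at date 1 has not risen. So it does not gain either. ∎

The smallest number of dates for which a two-slot game can lack an equilibrium is therefore four or five. We leave the case of four dates open.

## References

[1] H. Ackermann, H. Röglin and B. Vöcking. Pure Nash equilibria in player-specific and weighted congestion games. *Theoretical Computer Science*, 410(17), 2009.

[2] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[3] X. Deng, H. Gan, N. Li, W. Li and Q. Qi. Equilibrium analysis of customer attraction games. arXiv:2307.07174.

[4] J. Dunkel and A. S. Schulz. On the complexity of pure-strategy Nash equilibria in congestion and local-effect games. *Mathematics of Operations Research*, 33(4), 2008.

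[5] A. Fabrikant, C. Papadimitriou and K. Talwar. The complexity of pure Nash equilibria. In *STOC*, 2004.

[6] M. Feldman, A. Fiat and S. Obraztsova. Variations on the Hotelling-Downs model. In *AAAI*, 2016.

[7] D. Fotakis, S. Kontogiannis, E. Koutsoupias, M. Mavronicolas and P. Spirakis. The structure and complexity of Nash equilibria for a selfish routing game. In *ICALP*, 2002.

[8] D. Fotakis, S. Kontogiannis and P. Spirakis. Selfish unsplittable flows. *Theoretical Computer Science*, 348(2–3), 2005.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research*, 37(3), 2012.

[11] H. Liu, M. Chen, X. Wang and Z. Wang. A game-theoretical approach to analyze film release time. arXiv:1910.13095, 2019.

[12] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

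[13] W. Shen and Z. Wang. Hotelling-Downs model with limited attraction. In *AAMAS*, 2017.
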